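# Causal Effect Bounds under Weak Quantum Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Wei and Kocaoglu bound causal effects by assuming that the unobserved confounder is a random variable with entropy at most $\theta$. We ask what changes if the confounder may be a quantum system of the same entropy. Without an entropy constraint nothing changes, but with one the difference is quadratic. Let $F(\theta)$ be the classical entropy needed, in the worst case over all alphabets and dimensions, to reproduce the observational and interventional distributions of a quantum confounder with entropy at most $\theta$. We prove that $F(\theta)=\sqrt{\theta\log_2(1/\theta)}+O(\sqrt\theta)$ as $\theta\to0$, and that $F(\theta)<\theta+7$ for every $\theta$. The quantum advantage is therefore unbounded as a ratio but never reaches seven bits. We also give the sharp quantum bounds on a causal effect in closed form. They are always at least as tight as those of Jiang et al., although they assume less. Finally, we show that the canonical partition constraint of Jiang et al., applied to all interventions jointly, is valid for quantum confounders exactly when the treatment is binary.

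## 1 Introduction

When a treatment $X$ and an outcome $Y$ share an unobserved cause, observational data only confine the causal effect to the interval of Tian and Pearl (2000). Jiang, Wei and Kocaoglu (2023) narrow this interval by assuming that the confounder $Z$ has $H(Z)\le\theta$. They relax the assumption to a mutual information constraint and obtain two convex programs, one over the canonical partition and one over counterfactual probabilities. The approach has been extended to instrumental variables (Jiang and Kocaoglu, 2024) and to further queries (Maringgele, 2025). The unrelaxed problem is related to common entropy (Kumar et al., 2014), which is NP-hard to compute (Bruno and Vaccaro, 2026).

In these works the confounder is a random variable, but a common cause can also be an entangled state. Gachechiladze et al. (2020) showed that such a cause can violate classical instrumental variable bounds. With only a treatment and an outcome, no such violation is possible for unrestricted confounders, because the classical choice $Z=X$ explains everything that a quantum cause can produce. An entropy constraint rules out this choice.

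Limited quantum resources have been studied for the task of generating a single joint distribution. There the classical and quantum sizes are governed by the nonnegative and positive semidefinite ranks, and their gap is unbounded (Zhang, 2012; Jain et al., 2013). Wei and Sikora (2017) and Chen et al. (2023) give necessary conditions on the spectrum of the shared state. In causal inference, Zjawin et al. (2021) suggest quantum analogues of cardinality constraints, and Javidian et al. (2021) use the von Neumann entropy of a hidden cause for structure discovery.

We ask how much classical confounding a weak quantum confounder is worth, and which entropy-constrained bounds survive it. To our knowledge these questions have not been studied. Our contributions are the following.

- We determine the worst-case classical entropy needed to replace a quantum confounder. We obtain the exact leading term for small entropy, and the value up to an additive constant for all entropies (Theorem 4.5, the main result).
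- We give sharp bounds and entropy thresholds under quantum confounding, in closed form and for all alphabet sizes (Theorem 3.1 and Corollary 3.2).
- We show that quantum confounders separate the two formulations of Jiang et al., but only when there are at least three treatment values (Theorem 3.3).

## 2 Background and Notation

**Notations.** The variables $X$ and $Y$ each take finitely many values, at least two. Logarithms are in base 2, $h$ is the binary entropy, and $D(\cdot\|\cdot)$ is the classical or quantum relative entropy. We write $P(x,y)$ for the observational distribution and assume $p_x=P(x)>0$. We set $P_x(y)=P(y|x)$ and $Q_x(y)=P(y|do(x))$.

We call $(P,Q)$ a *pair* if each $Q_x$ is a distribution with $Q_x(y)\ge P(x,y)$ for all $y$, which is the Tian–Pearl condition. For a pair,
$$Q_x=p_xP_x+(1-p_x)\bar P_x$$
defines a distribution $\bar P_x$. Classically, $\bar P_x$ is the law of the potential outcome $Y_x$ given $X\ne x$.

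**Entropy budget.** Given $\theta\ge0$, let $\varepsilon\in[0,1/2]$ solve $h(\varepsilon)=\min(\theta,1)$. Then $\varepsilon\sim\theta/\log(1/\theta)$ as $\theta\to0$. If a distribution has entropy at most $\theta<1$, its largest probability $\lambda$ satisfies
$$\lambda\ge1-\varepsilon. \tag{1}$$
Indeed, the entropy is at least $\log(1/\lambda)$, which gives $\lambda>1/2$, and it is also at least $h(\lambda)$.

**Classical confounder.** A classical model with a finite confounder $Z$ generates
$$P(x,y)=\sum_zP(z)P(x|z)P(y|x,z),\qquad Q_x(y)=\sum_zP(z)P(y|x,z).$$
Let $H_c(P,Q)$ be the infimum of $H(Z)$ over models that generate $(P,Q)$. Every pair has such a model, with $Z=X$.

**Quantum confounder.** We use the model of Gachechiladze et al. (2020) without the instrument. The confounder is a bipartite state of arbitrary finite dimension. A measurement of the first part produces $X$. A measurement of the second part, chosen according to the treatment, produces $Y$. An intervention sets this choice directly.

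Let $\rho$ be the state of the second part, and let $A_x\succeq0$ be its unnormalized state when the first measurement returns $x$. Thus $\sum_xA_x=\rho$. The second measurement consists of operators $N_{y|x}\succeq0$ with $\sum_yN_{y|x}=I$, and
$$P(x,y)=\operatorname{tr}(A_xN_{y|x}),\qquad Q_x(y)=\operatorname{tr}(\rho N_{y|x}). \tag{2}$$
Every decomposition $\rho=\sum_xA_x$ arises from measuring a purification of $\rho$ (Hughston et al., 1993), so we take (2) as the definition of a quantum model. After restricting to its support, we may assume that $\rho$ is invertible.

The *entropy of the model* is $S(\rho)=-\operatorname{tr}\rho\log\rho$. For a pure source, this is the entanglement entropy. Classical models are the case of diagonal operators, where $S(\rho)=H(Z)$. We use the standard facts that measurement does not increase relative entropy and that
$$\sum_xp_xD(A_x/p_x\,\|\,\rho)=S(\rho)-\sum_xp_xS(A_x/p_x)\le S(\rho). \tag{3}$$

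**Counterfactual and canonical partition constraints.** A joint law of $(X,Y_x)$ is *consistent* with a pair if $X\sim p$, $Y_x\sim Q_x$, and $\Pr(X=x,Y_x=y)=P(x,y)$ for all $y$. The two programs of Jiang et al. rest on the following constraints.

- The *counterfactual constraint* asks, for each $x$ separately, for a consistent law with $I(X;Y_x)\le\theta$.
- The *canonical partition constraint* asks for one law of $X$ and $R=(Y_x)_x$, consistent for every $x$, with $I(X;R)\le\theta$.

A classical model with $H(Z)\le\theta$ satisfies both, as one sees by drawing the $Y_x$ independently given $Z$.

## 3 Bounding Causal Effect with Quantum Entropy Constraint

### 3.1 Bounds in Closed Form

For a pair $(P,Q)$, define
$$B_x=\sum_y\sqrt{P_x(y)\bar P_x(y)},\qquad \Delta_x=p_x(1-p_x)(1-B_x^2).$$
The next theorem says that a quantum entropy constraint confines $\bar P_x$ exactly to a Hellinger ball around $P_x$.

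**Theorem 3.1.** *Fix $P$ and $\theta$.*

1. *Fix $x$ and a distribution $Q_x\ge P(x,\cdot)$. Some quantum model with entropy at most $\theta$ generates $P$ and $Q_x$ if and only if $\Delta_x\le\varepsilon(1-\varepsilon)$.*
2. *If $X$ is binary, some such model generates the pair $(P,Q)$ if and only if this inequality holds for both values of $x$.*

The necessity part is close to the purity bound of Wei and Sikora (2017), which also uses Bhattacharyya coefficients. We prove it directly.

**Corollary 3.2.** *Let $p=P(x)$ and $q=P(y|x)$. Define $\alpha,\varphi\in[0,\pi/2]$ by*
$$\sin^2\alpha=q,\qquad \sin^2\varphi=\min\Big\{1,\frac{\varepsilon(1-\varepsilon)}{p(1-p)}\Big\}.$$
*Over quantum models with entropy at most $\theta$ that generate $P$, the range of $P(y|do(x))$ is exactly $[\mathrm{LB},\mathrm{UB}]$, where*
$$\mathrm{LB}=pq+(1-p)\sin^2\big(\max\{\alpha-\varphi,0\}\big),$$
$$\mathrm{UB}=pq+(1-p)\sin^2\big(\min\{\alpha+\varphi,\pi/2\}\big).$$
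*The lower bound improves on Tian–Pearl if and only if $\varepsilon(1-\varepsilon)<p(1-p)q$. The upper bound does so if and only if $\varepsilon(1-\varepsilon)<p(1-p)(1-q)$.*

For binary $X$ and $Y$, part 2 of the theorem shows that subtracting the two intervals gives sharp bounds on the average treatment effect.

For fixed $0<q<1$ and $\theta\to0$, the width of the interval is
$$(1-p)\sin2\alpha\,\sin2\varphi=\Theta\Big(\sqrt{\theta/\log(1/\theta)}\Big).$$
A classical confounder allows much less. In a classical model, $p(q-Q_x(y))$ is the covariance of $P(x|Z)$ and $P(y|x,Z)$. Both have variance at most $\varepsilon$ by (1), so the width is $O(\theta/\log(1/\theta))$. The counterfactual constraint allows width $\Theta(\sqrt\theta)$, since mutual information is quadratic near independence. It is therefore quadratically loose for classical confounders, but within a factor of order $\sqrt{\log(1/\theta)}$ of the truth for quantum ones.

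### 3.2 Validity of the Two Formulations

The two constraints of Section 2 give the same bounds on a query involving one intervention. For queries involving several, the canonical partition constraint is stronger, because it requires a joint law for all potential outcomes. Incompatible quantum measurements do not supply such a law, so one might expect this constraint to fail as soon as there are two treatments. In fact three are needed.

**Theorem 3.3.**

1. *Every quantum model with entropy at most $\theta$ satisfies the counterfactual constraint.*
2. *If $X$ is binary, every such model also satisfies the canonical partition constraint.*
3. *For every $|X|\ge3$, some quantum model with binary $Y$ violates the canonical partition constraint at $\theta=S(\rho)$. If $|X|\ge4$, its entropy can be arbitrarily small.*

Part 1 is Holevo's bound, used in the same way by Chen et al. (2023). It implies that the interval of Corollary 3.2 always lies inside that of Jiang et al. Part 2 uses the integral formula for relative entropy of Frenkel (2023).

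For an example of part 3, let $X$ be uniform on three values, let $P(Y=1)=1$, and let $\theta=1$. The canonical partition constraint forces the average of the three effects $P(Y=1|do(x))$ to be at least $(\log3)/3\approx0.528$. A maximally entangled pair of qubits makes all three equal to $1/2$.

## 4 Classical Cost of a Quantum Confounder

We now compare the two kinds of confounder on all interventions at once.

**Definition 4.1.** The *classical cost* $F(\theta)$ is the supremum of $H_c(P,Q)$ over all pairs generated by quantum models with entropy at most $\theta$. The supremum ranges over all finite alphabets and all finite dimensions.

It is not evident that $F(\theta)$ is finite, since the choice $Z=X$ can cost $\log|X|$ bits. We bound it through an intermediate quantity. A *family of p-values for $Q$* is a collection of functions $T_x$ from outcomes to $(0,1]$ such that
$$Q_x\{y:T_x(y)\le u\}\le u\qquad\text{for all }x\text{ and all }u>0.$$
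Its *score* is $L(T)=\sum_{x,y}P(x,y)\log(1/T_x(y))$.

The first lemma is a classical tool. Its proof uses a next-fit rule from bin packing with fragile objects (Bansal et al., 2009).

**Lemma 4.2.** *Every pair has a family of p-values with $H_c(P,Q)\le L(T)+\log12$.*

The second lemma is the step that removes all dependence on the dimension and on the number of measurements.

**Lemma 4.3.** *In a quantum model, every family of p-values for $Q$ satisfies*
$$\sum_yT_x(y)^{-1/2}N_{y|x}\preceq\pi\rho^{-1/2}\qquad\text{for all }x.$$
*Consequently, $L(T)\le S(\rho)+2\log\pi$.*

For weak confounders an additive constant is too coarse. The third lemma shows that all but a fraction $2\sqrt\varepsilon$ of the population can be placed in one unconfounded stratum.

**Lemma 4.4.** *Suppose that a quantum model with entropy at most $\theta$ generates $(P,Q)$, and that $0<\varepsilon<1/4$. Let $t=2\sqrt\varepsilon$. There are numbers $w_x\in[0,p_x]$ with sum $t$, and distributions $M_x\ge\min(P_x,\bar P_x)$, such that pointwise*
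$$(p_x-w_x)M_x\le p_xP_x,\qquad(1-p_x-t+w_x)M_x\le(1-p_x)\bar P_x. \tag{4}$$

This decomposition is analogous to the local content of Elitzur et al. (1992) and to the proportion of unmeasured confounding of Bonvini and Kennedy (2022). Together, the three lemmas lead to the main result.

**Theorem 4.5.**

1. *As $\theta\to0$,*
$$F(\theta)=\sqrt{\theta\log(1/\theta)}+O(\sqrt\theta).$$
*Binary $X$ and $Y$ suffice for the lower bound.*
2. *For every $\theta\ge0$,*
$$F(\theta)\le\theta+\log(12\pi^2)<\theta+7.$$
*For every $\theta\ge1$, $F(\theta)\ge\theta+\log3-3/2>\theta+0.08$.*

In particular, any bound on a function of the interventional distributions that is valid for classical confounders with entropy $\theta+7$ is valid for quantum confounders with entropy $\theta$. For small $\theta$, the budget $(1+o(1))\sqrt{\theta\log(1/\theta)}$ suffices, and the leading constant cannot be reduced.

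## 5 Numerical Comparison

Classical models are special quantum models, so Corollary 3.2 also applies to ordinary data. The table evaluates it on four queries from Jiang et al. (2023). We recover $p$ and $q$ from their rounded Tian–Pearl intervals, so the last column inherits their rounding. The ADULT rows concern full-time workers with education above high school.

| Query | $\theta$ | Tian–Pearl | Jiang et al. | Corollary 3.2 |
|---|---|---|---|---|
| INSURANCE: car cost 100,000, property cost 10,000 | 0.092 | [0.000, 0.800] | [0.000, 0.246] | [0.000, 0.058] |
| INSURANCE: car cost 100,000, property cost 100,000 | 0.092 | [0.196, 0.996] | [0.699, 0.996] | [0.866, 0.996] |
| ADULT: relationship yes, income >50K | 0.12 | [0.266, 0.750] | [0.336, 0.690] | [0.396, 0.633] |
| ADULT: relationship no, income >50K | 0.12 | [0.046, 0.562] | [0.046, 0.275] | [0.048, 0.196] |

These intervals are sharp for quantum confounders. For classical confounders they are valid, but in general not sharp.

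## 6 Conclusion

An entropy constraint creates a gap between quantum and classical confounding in a graph that otherwise has none. The gap is quadratic, up to a logarithm, for weak confounders, and it is always less than seven bits. We have not determined the best additive constant, which lies between $0.08$ and $6.89$. The exact joint identified set for three or more treatments also remains open.

## A Proof of Theorem 3.1 and Corollary 3.2

Fix $x$ and define vectors $a,b$ by
$$a_y=\sqrt{p_xP_x(y)},\qquad b_y=\sqrt{(1-p_x)\bar P_x(y)}.$$
Their $2\times2$ Gram matrix $G$ has trace $1$ and determinant $\Delta_x$. Hence $\Delta_x\le\varepsilon(1-\varepsilon)$ is equivalent to $\lambda_{\max}(G)\ge1-\varepsilon$.

**Necessity.** The condition is automatic for $\theta\ge1$, so let $\theta<1$. Write $A=A_x$, $A'=\rho-A_x$ and $N_y=N_{y|x}$. Then $a_y^2=\operatorname{tr}AN_y$ and $b_y^2=\operatorname{tr}A'N_y$.

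Let $v$ be a unit eigenvector of $\rho$ for its largest eigenvalue $\lambda$. Put $n_y=\langle v,N_yv\rangle$, $\sigma=\langle v,Av\rangle$ and $\sigma'=\langle v,A'v\rangle$, so that $\sum_yn_y=1$ and $\sigma+\sigma'=\lambda$. With $\|\cdot\|_2$ the Hilbert–Schmidt norm,
$$|\langle v,N_yAv\rangle|\le\|N_y^{1/2}v\|\,\|N_y^{1/2}A^{1/2}\|_2\,\|A^{1/2}v\|=\sqrt{n_y}\,a_y\sqrt\sigma.$$
The analogous bound holds for $A'$. Since $\lambda n_y=\langle v,N_y(A+A')v\rangle$, we get
$$\lambda\sqrt{n_y}\le\sqrt\sigma\,a_y+\sqrt{\sigma'}\,b_y.$$
Squaring and summing over $y$ gives $\lambda^2\le\|\sqrt\sigma\,a+\sqrt{\sigma'}\,b\|^2\le\lambda\,\lambda_{\max}(G)$. Thus $\lambda_{\max}(G)\ge\lambda\ge1-\varepsilon$ by (1).

**Sufficiency in part 1.** Let $A_x=aa^\top$, and let $N_{y|x}$ project onto coordinate $y$. For $x'\ne x$, let
$$A_{x'}=\frac{p_{x'}}{1-p_x}bb^\top,\qquad N_{y|x'}=P_{x'}(y)I.$$
This model generates $P$ and $Q_x$. The state $\rho=aa^\top+bb^\top$ has the same nonzero eigenvalues as $G$, so $S(\rho)\le h(\varepsilon)\le\theta$.

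**Sufficiency in part 2.** Label the treatments $0,1$ so that $B_1\le B_0$. Work in the span of the unit vectors $\psi_1=\sqrt{P_1}$ and $\psi_0=\sqrt{\bar P_1}$, and set $A_j=p_j\psi_j\psi_j^\top$. As above, $S(\rho)\le\theta$, and the coordinate measurement gives $P(1,\cdot)$ and $Q_1$.

Choose unit vectors $e,e'$ with $\langle e,e'\rangle B_0=B_1$. The assignment
$$\psi_0\mapsto\sqrt{P_0}\otimes e,\qquad\psi_1\mapsto\sqrt{\bar P_0}\otimes e'$$
preserves inner products, so it extends to an isometry $V$. The measurement $N_{y|0}=V^*(|y\rangle\langle y|\otimes I)V$ gives $P(0,\cdot)$ and $Q_0$. ∎

**The corollary.** Write $\bar P_x(y)=\sin^2\beta$ with $\beta\in[0,\pi/2]$. Cauchy–Schwarz over the outcomes other than $y$ gives $B_x\le\cos(\alpha-\beta)$. Equality holds when $\bar P_x$ is proportional to $P_x$ on those outcomes, and always when $q=1$. Hence $\beta$ is attainable exactly when $|\alpha-\beta|\le\varphi$.

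Substituting into $Q_x(y)=pq+(1-p)\sin^2\beta$ gives the interval. Its endpoints improve on Tian–Pearl exactly when $\varphi<\alpha$ and $\varphi<\pi/2-\alpha$, respectively. These are the stated conditions. ∎

## B Proof of Theorem 3.3

**Part 1.** The law $\Pr(X=x',Y_x=y)=\operatorname{tr}A_{x'}N_{y|x}$ is consistent. Its mutual information is at most $S(\rho)$, by monotonicity of relative entropy and (3).

**Part 2.** We use two published results. Here $(\cdot)_+$ denotes the positive part of a number or a Hermitian matrix.

*Blackwell's theorem for dichotomies* (Blackwell, 1953). Let $\mu_0,\mu_1$ be measures on one finite set and $\nu_0,\nu_1$ measures on another, with $\mu_j$ and $\nu_j$ of equal mass. Suppose that for all real $a,b$,
$$\sum_y(a\nu_1(y)+b\nu_0(y))_+\le\sum_z(a\mu_1(z)+b\mu_0(z))_+.$$
Then one Markov kernel maps $\mu_j$ to $\nu_j$ for both $j$.

*Frenkel's formula* (Frenkel, 2023, Theorem 6, in the form of Hirche and Tomamichel, 2024, Corollary 2.3). For states $\sigma,\rho$,
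$$D(\sigma\|\rho)=\log e\int_1^\infty\Big(\frac{\operatorname{tr}(\sigma-s\rho)_+}{s}+\frac{\operatorname{tr}(\rho-s\sigma)_+}{s^2}\Big)ds.$$

For real $s$, define
$$g(s)=\max_{x\in\{0,1\}}\sum_y\big(\operatorname{tr}[(A_1-s\rho)N_{y|x}]\big)_+.$$
This function is convex and piecewise linear. It equals $p_1-s$ for $s\le0$ and vanishes for $s\ge1$. The jumps of $g'$ therefore define a finitely supported random variable $Z\in[0,1]$ with $g(s)=\mathbb E(Z-s)_+$.

Put $\mu_1(z)=z\Pr(Z=z)$ and $\mu_0(z)=(1-z)\Pr(Z=z)$. These have masses $p_1$ and $p_0$. We claim that for all $x,a,b$,
$$\sum_y\big(\operatorname{tr}[(aA_1+bA_0)N_{y|x}]\big)_+\le\sum_z\big(a\mu_1(z)+b\mu_0(z)\big)_+\le\operatorname{tr}(aA_1+bA_0)_+. \tag{5}$$
For $a>b$, divide by $a-b$ and set $s=-b/(a-b)$. The middle term becomes $g(s)$. The first inequality is then the definition of $g$, and the second follows from $A_1-s\rho\preceq(A_1-s\rho)_+$. The case $a<b$ follows because negating $(a,b)$ lowers each of the three terms by $ap_1+bp_0$. For $a=b$ the three terms are equal.

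By the first inequality in (5) and Blackwell's theorem, there are kernels $K_x$ with
$$\sum_z\mu_j(z)K_x(y|z)=\operatorname{tr}A_jN_{y|x}\qquad(j=0,1).$$
Let $\Pr(X=j,Z=z)=\mu_j(z)$, and draw $Y_0,Y_1$ independently from $K_0(\cdot|Z)$ and $K_1(\cdot|Z)$. This law is consistent for both treatments.

Apply Frenkel's formula to the quantum states, and to the classical distributions viewed as diagonal states. The second inequality in (5) compares the integrands. Hence
$$I(X;R)\le I(X;Z)=\sum_jp_jD(\mu_j/p_j\,\|\,\mu_0+\mu_1)\le\sum_jp_jD(A_j/p_j\,\|\,\rho)\le\theta.$$

**Part 3.** Take a direct sum of blocks of dimension one or two, with positive weights $\omega_j$ summing to $1$. Let $\omega$ be the total weight of the two-dimensional blocks.

- A one-dimensional block carries one treatment, with $A_x=\omega_j$ on that block.
- A two-dimensional block carries three treatments, with $A_x=(\omega_j/3)\psi_i\psi_i^\top$. Here $\psi_i=(\cos\frac{2\pi i}3,\sin\frac{2\pi i}3)$, $i=1,2,3$, are the trine states. These three operators sum to $\omega_jI/2$.

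Let $N_{1|x}$ project onto the range of $A_x$, and let $N_{0|x}=I-N_{1|x}$. Then
$$P(Y=1)=1,\qquad\sum_xQ_x(1)=1+\frac\omega2,\qquad H(X)=S(\rho)+\omega\log\frac32.$$
Under any consistent law of $(X,R)$, the set $\mathcal S=\{x:Y_x=1\}$ contains $X$ almost surely. Since $\log k\le k-1$ for positive integers $k$,
$$H(X|R)\le\mathbb E\log|\mathcal S|\le\sum_xQ_x(1)-1=\frac\omega2.$$
Therefore
$$I(X;R)\ge S(\rho)+\omega\big(\log3-\tfrac32\big). \tag{6}$$
Now use one two-dimensional block and $|X|-3$ one-dimensional blocks. If $|X|\ge4$, concentrating the weight on a one-dimensional block makes $S(\rho)$ arbitrarily small. ∎

## C Proof of Lemma 4.2

**The p-values.** If $P(x,y)>0$, let $i(x,y)$ be the integer $i\ge0$ with
$$2^{-i-1}<\frac{P(x,y)}{Q_x(y)}\le2^{-i}.$$
Otherwise let $i(x,y)=\infty$. Define $T_x(y)=Q_x\{y':i(x,y')\le i(x,y)\}$, which lies in $(0,1]$. If the set $\{T_x\le u\}$ is nonempty, its $Q_x$-mass equals the largest value of $T_x$ on it. So $T$ is a family of p-values.

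**Packing.** Group the cells $(x,y)$ of positive probability according to $g=(x,i(x,y))$. Let $a_g$ be the $P$-mass of the group $g=(x,i)$, and call $c_g=2^ia_g$ its capacity. For each cell in the group,
$$c_gP(x,y)/a_g\le Q_x(y). \tag{7}$$
Summing over the group shows that $a_g\le c_g\le1$.

Process the groups in decreasing order of capacity. Add $g$ to the current bin if the resulting mass is at most $c_g$, and otherwise start a new bin with $g$. Let $m_z$ be the final mass of bin $z$, and let $\hat c_z$ be the capacity of its first group. Then $m_z\le c_g\le\hat c_z$ for every $g$ in bin $z$. Also $\hat c_1\le1$ and $\hat c_{z+1}<m_z+m_{z+1}$, so
$$\sum_z\hat c_z\le3.$$

**The model.** Draw $(X,Y)\sim P$, and let $Z$ be the bin containing that cell. This defines $P(z)=m_z$ and $P(x|z)$, and it defines $P(y|x,z)$ whenever $P(x,z)>0$. These choices reproduce $P$.

Fix $x$ and put
$$U_x(y)=\sum_{z:\,P(x,z)>0}m_zP(y|x,z).$$
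If $P(x,y)=0$, then $U_x(y)=0$. Otherwise the cell lies in one group $g$ and one bin $z$, and (7) gives
$$U_x(y)=\frac{m_zP(x,y)}{P(x,z)}\le\frac{c_gP(x,y)}{a_g}\le Q_x(y).$$
Thus $Q_x-U_x$ is nonnegative, and its total mass equals that of the bins with $P(x,z)=0$. On those bins, let $P(\cdot|x,z)$ be the normalization of $Q_x-U_x$. The model now also generates $Q$.

**The entropy.** Let $T_g$ be the common value of $T_x(y)$ on group $g$, and let $z(g)$ be its bin. Then
$$H(Z)-L(T)=\sum_ga_g\log\frac{c_g}{m_{z(g)}}+\sum_ga_g\log\frac{T_g}{c_g}.$$
By Jensen's inequality, the first sum is at most $\log\sum_z\hat c_z\le\log3$. The second is at most the logarithm of
$$\sum_{g=(x,i)}2^{-i}T_g\le\sum_{x,y:\,P(x,y)>0}Q_x(y)\sum_{i\ge i(x,y)}2^{-i}\le4\sum_{x,y}P(x,y)=4.$$
Hence $H(Z)\le L(T)+\log12$. ∎

## D Proof of Lemma 4.3

Fix $x$. For $u>0$, let
$$N(u)=\sum_{y:\,T_x(y)\le u}N_{y|x}.$$
Then $0\preceq N(u)\preceq I$, and the p-value property gives $\operatorname{tr}\rho N(u)\le u$. The norm of a positive matrix is at most its trace, so
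$$N(u)^{1/2}(uI+\rho)N(u)^{1/2}=uN(u)+N(u)^{1/2}\rho N(u)^{1/2}\preceq2uI.$$
The matrices $K^*K$ and $KK^*$ have the same norm. Taking $K=(uI+\rho)^{1/2}N(u)^{1/2}$, we conclude that
$$N(u)\preceq2u\,(uI+\rho)^{-1}.$$
Since $T^{-1/2}=\int_T^\infty\frac12u^{-3/2}du$, it follows that
$$W:=\sum_yT_x(y)^{-1/2}N_{y|x}=\int_0^\infty\frac{N(u)}{2u^{3/2}}\,du\preceq\int_0^\infty u^{-1/2}(uI+\rho)^{-1}du=\pi\rho^{-1/2}.$$

Jensen's operator inequality (Hansen and Pedersen, 2003) gives $\sum_yf(r_y)N_y\preceq f(\sum_yr_yN_y)$ whenever $f$ is operator concave on $(0,\infty)$, $r_y>0$, $N_y\succeq0$ and $\sum_yN_y=I$. The logarithm is operator concave and operator monotone. Hence
$$\sum_y\log\frac1{T_x(y)}\,N_{y|x}\preceq2\log W\preceq(2\log\pi)I-\log\rho.$$
The right side does not depend on $x$. Take the trace against $A_x$ and sum over $x$. Since $\sum_xA_x=\rho$, this gives $L(T)\le2\log\pi+S(\rho)$. ∎

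## E Proof of Lemma 4.4

**A budget shared by all treatments.** Theorem 3.1 gives $\Delta_x\le\varepsilon=t^2/4$. We also need a bound on $\sum_x\Delta_x$, which is a variant of the purity bound of Wei and Sikora (2017). In the notation of Appendix A,
$$\sqrt{\operatorname{tr}AA'}=\Big\|\sum_yA^{1/2}N_yA'^{1/2}\Big\|_2\le\sum_y\|A^{1/2}N_y^{1/2}\|_2\,\|N_y^{1/2}A'^{1/2}\|_2=\sum_ya_yb_y.$$
Using $\operatorname{tr}A_x^2\le p_x^2$, we obtain
$$\Delta_x\le p_x(1-p_x)-\operatorname{tr}A_x(\rho-A_x)\le p_x-\operatorname{tr}A_x\rho.$$
Summing over $x$ and applying (1),
$$\sum_x\Delta_x\le1-\operatorname{tr}\rho^2\le2\varepsilon=t^2/2. \tag{8}$$

**Choice of $w$.** We find $w_x\in[0,p_x]$ with sum $t$ such that every $x$ satisfies at least one of
$$\text{(i) }w_x=p_x,\qquad\text{(ii) }t-w_x=1-p_x,\qquad\text{(iii) }w_x(t-w_x)\ge\Delta_x.$$

Suppose first that $\sum_x\min(p_x,t/2)\ge t$. We have $2\Delta_x/t\le t/2$, and $\sum_x2\Delta_x/t\le t$ by (8). So we can choose numbers
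$$\min(p_x,2\Delta_x/t)\le w_x\le\min(p_x,t/2)$$
with sum $t$. If (i) fails, then $w_x\ge2\Delta_x/t$ and $t-w_x\ge t/2$, which gives (iii).

Otherwise, since $t<1$, exactly one $x^*$ has $p_{x^*}>t/2$, and $1-p_{x^*}<t/2$. Take $w_x=p_x$ for $x\ne x^*$, and $w_{x^*}=t-(1-p_{x^*})$. Then $x^*$ satisfies (ii) and the other treatments satisfy (i).

**Choice of $M_x$.** Put $u=w_x/p_x$ and $u'=(t-w_x)/(1-p_x)$, both of which lie in $[0,1]$. Condition (4) reads
$$(1-u)M_x\le P_x,\qquad(1-u')M_x\le\bar P_x.$$
In case (i) take $M_x=\bar P_x$, and in case (ii) take $M_x=P_x$.

In the remaining case, $u,u'<1$ and $uu'\ge1-B_x^2$. Let $k=1/(1-u)$ and $k'=1/(1-u')$. Then $kk'B_x^2\ge kk'(1-uu')=k+k'-1$. Factoring each term as a difference of squares and applying Cauchy–Schwarz,
$$\sum_y|kP_x(y)-k'\bar P_x(y)|\le\sqrt{(k+k')^2-4kk'B_x^2}\le k+k'-2.$$
Hence $\min(kP_x,k'\bar P_x)$ has mass at least $1$. It dominates $\min(P_x,\bar P_x)$, which has mass at most $1$. Take $M_x$ to be any distribution between the two. ∎

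## F Proof of Theorem 4.5

**Part 2.** Lemmas 4.2 and 4.3 give $H_c(P,Q)\le S(\rho)+\log(12\pi^2)$.

For the lower bound, use the construction in part 3 of Appendix B with only two-dimensional blocks, whose weights have entropy $\theta-1$. Then $S(\rho)=\theta$ and $\omega=1$. Every classical model yields a consistent law with $I(X;R)\le H(Z)$, so (6) gives the claim.

**Notation for part 1.** Let $\theta$ be small, and put $t=2\sqrt\varepsilon$ and $\Lambda=\log(1/t)$. All implied constants below are absolute. From $\theta=h(t^2/4)$ we get
$$\theta=\tfrac12t^2\Lambda\,(1+O(1/\Lambda)),\qquad\log(1/\theta)=2\Lambda+O(\log\Lambda).$$
Thus $\sqrt{\theta\log(1/\theta)}=t\Lambda+O(t\log\Lambda)$ and $\sqrt\theta=\Theta(t\sqrt\Lambda)$. It suffices to prove that
$$F(\theta)=t\Lambda+O(t\sqrt\Lambda).$$

**Lower bound in part 1.** Let $P$ be uniform on $\{0,1\}^2$. By Corollary 3.2, a quantum model with entropy at most $\theta$ attains $Q_1(1)=1/2+b$, where
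$$b=\tfrac14\sin2\varphi=(1-2\varepsilon)\sqrt{\varepsilon(1-\varepsilon)}.$$
Consider a classical model for the same pair, and let $1-\delta$ be the largest probability of $Z$. The variables $P(X=1|Z)$ and $P(Y=1|X=1,Z)$ have means $1/2$ and $1/2+b$, and their covariance is $-b/2$.

Suppose that a mean-zero variable $V$ satisfies $|V|\le c$ and is constant on an event of probability $1-\delta$. That constant has absolute value at most $c\delta/(1-\delta)$, so $\mathbb EV^2\le c^2\delta/(1-\delta)$. Cauchy–Schwarz now gives
$$\frac b2\le\frac12\Big(\frac12+b\Big)\frac\delta{1-\delta},\qquad\text{that is,}\qquad\delta\ge\frac{2b}{1+4b}=t-O(t^2).$$
By (1), applied to $Z$ with its own entropy as the budget, $H(Z)\ge h\big(2b/(1+4b)\big)=t\Lambda+O(t)$.

**Upper bound in part 1.** We split off the stratum of Lemma 4.4 and show that the remainder has small classical entropy.

*Step 1: a bound for arbitrary pairs.* Write $\mathcal D(P,Q)=\sum_xp_xD(P_x\|Q_x)$. Any family of p-values satisfies
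$$\mathbb E_{Q_x}T_x^{-1/2}\le\int_0^\infty\tfrac12u^{-3/2}\min(u,1)\,du=2.$$
The variational inequality $\mathbb E_{P_x}\log f\le D(P_x\|Q_x)+\log\mathbb E_{Q_x}f$, with $f=T_x^{-1/2}$, gives $L(T)\le2\mathcal D(P,Q)+2$. By Lemma 4.2, every pair satisfies
$$H_c(P,Q)\le2\mathcal D(P,Q)+6. \tag{9}$$

*Step 2: splitting off the stratum.* Now let $(P,Q)$ come from a quantum model with entropy at most $\theta$. Monotonicity and (3) give $\mathcal D(P,Q)\le\theta$. Take $w_x$ and $M_x$ from Lemma 4.4. A confounder with a single state generates
$$P^0(x,y)=\frac{p_x-w_x}{1-t}M_x(y),\qquad Q^0_x=M_x.$$
We remove slightly less of this component than (4) allows. Set $\gamma=t/\sqrt\Lambda$ and $\tau=1-(1-\gamma)(1-t)$, so that $t\le\tau\le t+\gamma$. Define $(\tilde P,\tilde Q)$ by
$$\tau(\tilde P,\tilde Q)=\gamma(P,Q)+(1-\gamma)\big[(P,Q)-(1-t)(P^0,Q^0)\big].$$
By (4), $0\le\tilde P(x,y)\le\tilde Q_x(y)$. Moreover,
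$$\tau\tilde Q_x\ge\gamma Q_x,\qquad\tau\tilde p_x=\gamma p_x+(1-\gamma)w_x\in[\gamma p_x,p_x]. \tag{10}$$
So $(\tilde P,\tilde Q)$ is a pair, and $(P,Q)=(1-\tau)(P^0,Q^0)+\tau(\tilde P,\tilde Q)$. Mixing the two classical models and using (9),
$$H_c(P,Q)\le h(\tau)+\tau\big(2\mathcal D(\tilde P,\tilde Q)+6\big).$$
We have $h(\tau)\le(t+\gamma)\Lambda+O(t)=t\Lambda+O(t\sqrt\Lambda)$. It remains to show that $\mathcal D(\tilde P,\tilde Q)=O(\sqrt\Lambda)$.

*Step 3: a pointwise bound on the remainder.* At most one treatment has $p_x>1/2$. Since $\tilde p_x\tilde P_x\le\tilde Q_x$, it contributes at most $\tilde p_x\log(1/\tilde p_x)\le1$ to $\mathcal D(\tilde P,\tilde Q)$.

Fix $x$ with $p_x\le1/2$. Both $M_x$ and $Q_x$ dominate $\min(P_x,\bar P_x)$, and $P_x-Q_x=(1-p_x)(P_x-\bar P_x)$. Hence
$$p_xP_x-(p_x-w_x)M_x\le p_x(P_x-\bar P_x)_++w_x\min(P_x,\bar P_x)\le2p_x(P_x-Q_x)_++w_xQ_x.$$
Also $p_xP_x\le2p_x(P_x-Q_x)_++p_xQ_x$. Average these two bounds with weights $1-\gamma$ and $\gamma$, and divide by $\tau\tilde p_x$. This gives
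$$\tilde P_x\le Q_x+k_x(P_x-Q_x)_+,\qquad k_x=\frac{2p_x}{\tau\tilde p_x}\in[2,2/\gamma]. \tag{11}$$

*Step 4: the divergence of the remainder.* Let $f(r)=r\ln r-r+1\ge0$, so that $D(P'\|Q')=\log e\sum_yQ'(y)f(P'(y)/Q'(y))$. There is an absolute constant $C$ such that, for $k\ge2$ and $r\ge0$,
$$f\big(1+k(r-1)_+\big)\le C\big[k^2(\sqrt r-1)^2+(k\log k)f(r)\big]. \tag{12}$$
To check this, use $f(1+v)\le v\ln(1+v)\le v^2$ for $v\ge0$.

- If $r\le1$, the left side is zero.
- If $1<r\le2$, it is at most $k^2(r-1)^2\le9k^2(\sqrt r-1)^2$.
- If $r>2$, it is at most $k(r-1)(\ln k+\ln r)$. Both $r-1$ and $(r-1)\ln r$ are $O(f(r))$ on this range.

The function $f$ is at most $1$ on $[0,1]$ and increasing on $[1,\infty)$. Apply (11), and then (12) with $r=P_x(y)/Q_x(y)$ on the support of $Q_x$. Using $\tilde p_xk_x=2p_x/\tau$ and $k_x\le2/\gamma$, we get
$$\tilde p_xD(\tilde P_x\|Q_x)=O\Big(\tilde p_x+\frac{p_x}{\tau\gamma}\big\|\sqrt{P_x}-\sqrt{Q_x}\big\|^2+\frac{\log(2/\gamma)}\tau\,p_xD(P_x\|Q_x)\Big).$$
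Each $Q_x(y)$ lies between $P_x(y)$ and $\bar P_x(y)$, so
$$p_x\big\|\sqrt{P_x}-\sqrt{Q_x}\big\|^2\le2p_x(1-B_x)\le4\Delta_x.$$
By (10), $D(\tilde P_x\|\tilde Q_x)\le D(\tilde P_x\|Q_x)+\log(\tau/\gamma)$. Summing over $x$, and using (8) and $\mathcal D(P,Q)\le\theta$,
$$\mathcal D(\tilde P,\tilde Q)=O\Big(1+\log\frac\tau\gamma+\frac{t^2}{\tau\gamma}+\frac{\theta\log(2/\gamma)}\tau\Big)=O\big(\log\Lambda+\sqrt\Lambda+t\Lambda^2\big)=O(\sqrt\Lambda).$$
This completes the proof. ∎
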